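# A Re-noising Lower Bound for Gibbs-like Guidance with Nonnegative Conditional Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-free guidance (CFG) does not sample the tilted distribution that motivates it. Gibbs-like guidance (CFGiG), introduced by Moufad et al., approaches that distribution by repeating noising and guided denoising $R$ times. We ask how much can be gained by changing its guidance scales and noise levels. We consider all samplers that update their state with scalar combinations of the state and of the two denoisers evaluated there, provided that the conditional denoiser has nonnegative weight and that discrete steps do not overshoot. Weights and noise levels may be adaptive and tuned to the model, and the number of denoiser calls is unlimited. For every tilt $w>1$ and dimension $d\ge4$, we construct a single model, with a standard Gaussian prior and a smooth strongly log-concave classifier, on which all these samplers have Wasserstein error at least $c\sqrt d/(R+1)$ whenever $R+1\le c\sqrt{d/\log d}$. Here $c>0$ depends only on $w$. Constant accuracy in total variation also requires order $\sqrt{d/\log d}$ re-noisings. CFGiG with exact flows and decreasing noise levels matches the Wasserstein bound up to a constant, so its worst-case rate cannot be improved within this class and range of $R$.

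## 1 Introduction

Conditional diffusion models are usually sampled with classifier-free guidance [1], which extrapolates from the unconditional denoiser through the conditional one. The usual motivation is the tilted distribution $\pi^w\propto g^wp_0$, where $p_0$ is the data density, $g$ is the likelihood of the context and $w>1$. In general, CFG does not sample it [2, 3].

Moufad et al. [4] showed that the CFG score lacks the gradient of a Rényi divergence, and that this term is small at low noise. Their sampler, CFGiG, therefore applies guidance in repeated low-noise rounds. In a one-dimensional Gaussian model, they proved that rounds at noise level $\sigma_*$ give bias $O(\sigma_*^2)$ and mix at a rate proportional to $\sigma_*^2$. Balancing the two gives an error of about $1/R$ after $R$ rounds.

There are many ways to try to do better. One can vary the guidance scale, let it depend on the state, rescale the state, or query the two denoisers at different noise levels, as proposed in [4, Proposition 4]. For centered Gaussian models this freedom gives exponential convergence in $R$ (Example 1). For $w=1$ no re-noising is needed at all.

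**Contributions.** We show that these gains disappear on an explicit perturbation of a Gaussian model. Theorem 1 gives a Wasserstein lower bound of order $\sqrt d/(R+1)$, for $R+1$ up to order $\sqrt{d/\log d}$. It holds for every sampler built from noisings and from scalar guidance moves that have nonnegative conditional weight and do not overshoot (Definition 1). The model is fixed before the sampler is chosen, and all scores are exact.

The theorem follows from an inequality valid along every trajectory (Proposition 1). It therefore also limits particle methods built from the same moves: with a total of $N$ Gaussian vectors, they need $(R+1)^3\log N\gtrsim d$ (Corollary 1). Finally, Proposition 2 shows that CFGiG with exact flows attains the rate $\sqrt d/(R+1)$ on a class of log-concave models that contains ours.

## 2 Background

**Diffusion models.** We fix the context and omit it from the notation. The conditional density is $\pi_0\propto gp_0$. Let $p_\sigma$, $\pi_\sigma$ and $\pi^w_\sigma$ be the convolutions of $p_0$, $\pi_0$ and $\pi^w$ with $\mathcal N(0,\sigma^2I)$, and write $s_\sigma=\nabla\log\pi_\sigma$. The conditional and unconditional denoisers are
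$$D^{\mathsf c}_\sigma(x)=x+\sigma^2s_\sigma(x),\qquad D_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x).$$
The probability-flow ODE $\mathrm dx/\mathrm d\sigma=(x-D^{\mathsf c}_\sigma(x))/\sigma$, solved backwards, transports $\pi_\sigma$ to $\pi_0$.

**Classifier-free guidance.** CFG solves this ODE with the denoiser $wD^{\mathsf c}_\sigma+(1-w)D_\sigma$. By [4, Proposition 1],
$$\nabla\log\pi^w_\sigma=ws_\sigma+(1-w)\nabla\log p_\sigma+(w-1)\nabla\mathcal R_\sigma,\tag{2.1}$$
where $\mathcal R_\sigma(x)$ is the Rényi divergence of order $w$ of the conditional posterior from the unconditional posterior at $x$. CFG omits the last term.

**Gibbs-like guidance.** CFGiG starts from a conditional sample. Round $r$ adds independent $\mathcal N(0,\tau_rI)$ noise and solves the CFG ODE from $\sqrt{\tau_r}$ to $0$. In [4], $\tau_r=\sigma_*^2$ is constant. The next example shows that the Gaussian trade-off found there can be avoided with the same ingredients.

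**Example 1.** Let $p_0=\mathcal N(0,I)$ and $\pi_0=\mathcal N(0,\Lambda^{-1})$ with $\Lambda\succeq I$. Multiply $x$ by $\sigma_{\max}$ and solve the unguided conditional ODE from $\sigma_{\max}$ to $0$. The result is $\sigma_{\max}(I+\sigma_{\max}^2\Lambda)^{-1/2}x$, which tends to $\Lambda^{-1/2}x$ as $\sigma_{\max}\to\infty$. We can thus implement, to any precision, the chain
$$X^{(0)}=\Lambda^{-1/2}Z_0,\qquad X^{(r)}=\Lambda^{-1/2}\Big(\sqrt{1-1/w}\,X^{(r-1)}+Z_r/\sqrt w\Big),$$
where the $Z_r$ are independent standard Gaussian vectors. Its stationary covariance is $(w\Lambda-(w-1)I)^{-1}$, which is that of $\pi^w$. A synchronous coupling gives
$$W_2(\mathrm{Law}(X^{(R)}),\pi^w)\le(1-1/w)^{R/2}\sqrt d .$$
Hence $O(w\log d)$ rounds give constant accuracy.

## 3 Limits of Gibbs-like guidance

**Guided samplers.** The lower bound uses $p_0=\mathcal N(0,I)$, for which $D_\sigma(x)=x/(1+\sigma^2)$. Any combination of unconditional denoisers, with any signs and noise levels, is then a multiple of $x$. We absorb it into a coefficient $\kappa$.

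**Definition 1.** A *move* is either of the following maps.

- A *step* $x\mapsto\kappa x+\alpha s_\sigma(x)$, where $\sigma\ge0$, $\alpha\ge0$ and $\kappa>4\alpha/(1+4\sigma^2)$.
- A *flow*, that is, the solution map over $u\in[0,1]$ of $\dot x=\kappa(u)x+\sum_k\alpha_k(u)s_{\sigma_k(u)}(x)$. The sum is finite, $\kappa$ and the $\alpha_k\ge0$ are integrable, and the $\sigma_k\ge0$ are measurable.

A *guided trajectory with $R$ re-noisings* starts at $0$. For $r=0,\dots,R$, it adds a vector $\sqrt{\tau_r}Z_r$ and then makes finitely many moves. Here $\tau_0>0$ and $\tau_r\ge0$. A *guided sampler* outputs the endpoint of such a trajectory, with independent $Z_r\sim\mathcal N(0,I)$. Each $\tau_r$ and each move may depend measurably on the noise vectors already added, on an independent random seed, and on the model.

The condition on $\kappa$ is what we mean by not overshooting: the step keeps the sign of a centered Gaussian coordinate of precision at most $4$. Consider a DDIM step from $\sigma$ to $\sigma'<\sigma$ with guidance scale $\omega\ge0$. It has
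$$\kappa-\frac{4\alpha}{1+4\sigma^2}=\frac{\sigma'}{\sigma}+\frac{1-\sigma'/\sigma}{1+\sigma^2}\Big(1-\frac{3\omega\sigma^2}{1+4\sigma^2}\Big).$$
Since $(1+\sigma^2)(1+4\sigma^2)\ge9\sigma^2$, the step is admissible whenever $\omega(\sigma-\sigma')\le3\sigma'$ or $3\omega\sigma^2\le1$.

Flows need no such condition. With exact integration, the class contains CFGiG, its two-noise-level variant, the sampler of Example 1, and CFG with nonnegative time-dependent or state-dependent scales. It does not contain negative conditional weights, additional networks, or solvers such as Heun's that combine evaluations at different points.

**The hard model.** Fix $w>1$ and $d\ge4$, and let $n=\lfloor(d-1)/3\rfloor$. Split $x$ into a scalar $x^0$, three blocks $x^1,x^2,x^3\in\mathbb R^n$, and at most two leftover coordinates that play no role. For $j=1,2,3$, set
$$\lambda_j=1+j,\qquad V_j=\frac1{1+jw},\qquad \varrho_j(x)=\sqrt{n+|x^j|^2}.$$
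Let $\Lambda$ be diagonal, with entry $\lambda_j$ on block $j$ and entry $\lambda_0=2$ elsewhere. Define
$$S(x)=\Big(1+(x^0)^2+\sum_{j=1}^3\big(\varrho_j(x)-\sqrt{n(1+V_j)}\big)^2\Big)^{1/2},\qquad\varphi(x)=\tfrac18x^0S(x),$$
and take
$$p_0=\mathcal N(0,I),\qquad g(x)\propto\exp\big(-\tfrac12x^\top(\Lambda-I)x+\varphi(x)\big).\tag{3.1}$$
Lemma 2 shows that $\frac12I\preceq-\nabla^2\log g\preceq\frac72I$. In particular, $g$ is bounded and can be normalized to be a class probability. The function $S$ is a smoothed distance to the shell $\{x^0=0,\ |x^j|^2=nV_j\}$, near which $\pi^w$ concentrates.

> **Theorem 1.** For every $w>1$ there is $c>0$ such that the following holds for all $d\ge4$ and $R\ge0$. On the model (3.1), the output $X$ of any guided sampler with $R$ re-noisings satisfies
> $$\mathrm{TV}(\mathrm{Law}(X),\pi^w)\ge1-9(R+1)\exp\Big(-\frac{c\,d}{(R+1)^2}\Big).$$
> If $R+1\le c\sqrt{d/\log d}$, then also
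> $$W_2(\mathrm{Law}(X),\pi^w)\ge W_1(\mathrm{Law}(X),\pi^w)\ge\frac{c\sqrt d}{R+1}.$$

All proofs are in Appendix A. Deleting $\varphi$ from (3.1) gives an instance of Example 1. This one term thus raises the number of rounds from logarithmic to nearly $\sqrt d$.

**A pathwise inequality.** Given a trajectory, let $Y$ be the trajectory obtained with the same coefficients and noise vectors when $\varphi$ is replaced by $0$. Each move multiplies $Y^j$ by a number $\rho_j>0$. For a step,
$$\rho_j=\kappa-\frac{\alpha\lambda_j}{1+\sigma^2\lambda_j}.$$
Let $v_j$ start at $0$, increase by $\tau_r$ at each noising, and be multiplied by $\rho_j^2$ at each move. Moves leave $Y^j/\sqrt{v_j}$ unchanged. Call its value in round $r$ $U^j_r$, for $j=0,\dots,3$, and put
$$\Delta=\max\Big\{|U^0_R|,\ \max_{0\le r\le R,\ 1\le j\le3}\big||U^j_r|-\sqrt n\big|\Big\}.$$
This quantity measures how atypical the accumulated noise is.

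> **Proposition 1.** For every $w>1$ there is $c_1\in(0,1]$ such that, on the model (3.1), the endpoint $X$ of every guided trajectory with $R$ re-noisings satisfies
> $$S(X)+\Delta\ge\frac{c_1\sqrt n}{R+1}.$$

The mechanism is as follows. The conditional score is a posterior average, and $\partial_{x^0}\varphi\ge S/8$. A call whose posterior misses the shell therefore pushes $x^0$ upwards, in proportion to the miss. These pushes all have the same sign, so an accurate sampler must place most of its weight on calls whose posteriors lie near the shell.

A second difference of the three block variances, which noising leaves unchanged, then forces those calls to use small noise levels and short steps. This is where the factor $w-1$ enters. At a small noise level, the posterior is near the shell only if the state is. Finally, moves decrease $v_3/v_1$, so the state passes the shell at most once per round.

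**Particles and selection.** Since Proposition 1 is deterministic, it also applies when trajectories are selected after the noise has been seen.

> **Corollary 1.** For every $w>1$ there is $c>0$ with the following property. On the model (3.1), let a procedure draw $N\ge2$ independent standard Gaussian vectors. Suppose it outputs the endpoint $X$ of a guided trajectory that uses at most $R+1$ of them, each once, as its noise vectors. All choices may depend on all $N$ vectors. If $(R+1)^3\log N\le cd$, then
> $$\mathrm{TV}(\mathrm{Law}(X),\pi^w)\ge1-8\exp\big(-cd/(R+1)^2\big).$$

This covers resampling, accept–reject corrections and best-of-many selection, as long as the proposals consist of noisings and moves.

**A matching upper bound.** For the converse the prior need not be Gaussian. We assume the following.

**(A1)** The functions $\log p_0$ and $\log\pi_0$ are $C^2$, and $0\preceq-\nabla^2\log p_0\preceq I\preceq-\nabla^2\log\pi_0\preceq LI$.

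Put $\Gamma=\|\nabla\log g\|_{L^2(\pi^w)}$ and $K=(L+1)w(w-1)\Gamma$.

> **Proposition 2.** Assume (A1). Run CFGiG with exact flows from an initial law within $W_2$-distance $(w-1)\Gamma$ of $\pi_0$. With $\tau_r=4(r+1)/r^2$,
> $$W_2(\mathrm{Law}(X^{(R)}),\pi^w)\le\frac{96K}{R+2}.$$
> With constant $\tau_r=\sigma_*^2\le1$, this distance is at most $K(e^{-R\sigma_*^2/4}+\sigma_*^2)$.

The model (3.1) satisfies (A1) with $L=9/2$ and $\Gamma=O(\sqrt d)$, and the unguided ODE provides a suitable initial law (Appendix A.4). For $R+1\le c\sqrt{d/\log d}$, the best $W_2$ error of a guided sampler on this model is therefore $\Theta_w(\sqrt d/(R+1))$. With a tuned constant $\sigma_*$, the original algorithm of [4] loses at most a factor of order $\log(R+2)$.

## 4 Related works

**Tilted distribution samplers.** The closest work is [4], which supplies the algorithm, the identity (2.1) and the Gaussian trade-off. Bradley and Nakkiran [2] and Chidambaram et al. [3] showed that standard CFG misses the tilted law. Jiang and Ma [5] derived a path-integral formula for the output of deterministic CFG, including time-dependent scales. These results describe given guidance dynamics. To our knowledge, no earlier result bounds from below the number of re-noisings needed by all adaptive schedules. Skreta et al. [6] correct CFG with weighted particles, and Corollary 1 applies to such methods when their steps are admissible.

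**Adaptive guidance.** Limited-interval guidance [7], CFG++ [8], optimized schedules [9] and nonlinear guidance [10] change the scalar guidance weight. Restart sampling [11] changes the pattern of noisings. Theorem 1 applies to any combination of these devices that satisfies Definition 1. Characteristic guidance [12] evaluates the denoisers at shifted points and lies outside the class.

**Lower bounds for samplers.** The use of positivity to rule out cancellation is inspired by the order barrier for splitting methods of Sheng [13] and Suzuki [14]. Chen et al. [15] gave an example in which the bias of the unadjusted Langevin algorithm accumulates in one coordinate, a phenomenon that our coordinate $x^0$ also exploits. Recent lower bounds treat midpoint Langevin methods [16] and score queries in unguided diffusion sampling [17]. Theorem 1 is not an oracle lower bound. Our target is well conditioned, and methods outside the class reach constant $W_2$ error with $\widetilde O(d^{1/3})$ gradient calls [18]. The proof of Proposition 2 adapts the coupling and decreasing-step arguments of [19, 20].

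## 5 Conclusion

For scalar guidance with nonnegative conditional weights and no overshoot, the first-order rate of CFGiG is the best possible in high dimension. Adaptive scales, separate noise levels and additional denoiser calls improve it by at most a constant on the model (3.1). A faster sampler for this model must leave the class, for instance through shifted evaluations, momentum or negative conditional weights.

Two gaps remain. The number of rounds needed for $W_2$ error $1$ is determined only up to a factor $\sqrt{\log d}$. We also do not know whether the exponent $3$ in Corollary 1 is sharp.

## References

[1] J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

[2] A. Bradley, P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000, 2024.

[3] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. NeurIPS, 2024.

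[4] B. Moufad, Y. Janati, A. Durmus, A. Ghorbel, E. Moulines, J. Olsson. Conditional diffusion models with classifier-free Gibbs-like guidance. arXiv:2505.21101, 2025.

[5] E. Jiang, Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.

[6] M. Skreta et al. Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. arXiv:2503.02819, 2025.

[7] T. Kynkäänniemi et al. Applying guidance in a limited interval improves sample and distribution quality in diffusion models. NeurIPS, 2024.

[8] H. Chung et al. CFG++: manifold-constrained classifier free guidance for diffusion models. ICLR, 2025.

[9] H. Chen, X. Xu, Y. Bu. Information-theoretic classifier-free guidance with adaptive schedule optimization. arXiv:2606.24025, 2026.

[10] K. L. Pavasovic, J. Verbeek, G. Biroli, M. Mézard. Understanding classifier-free guidance: high-dimensional theory and non-linear generalizations. arXiv:2502.07849, 2025.

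[11] Y. Xu et al. Restart sampling for improving generative processes. NeurIPS, 2023.

[12] C. Zheng, Y. Lan. Characteristic guidance: non-linear correction for diffusion model at large guidance scale. ICML, 2024.

[13] Q. Sheng. Solving linear partial differential equations by exponential splitting. IMA J. Numer. Anal., 1989.

[14] M. Suzuki. General theory of fractal path integrals with applications to many-body theories and statistical physics. J. Math. Phys., 1991.

[15] Y. Chen, X. Cheng, J. Niles-Weed, J. Weare. Convergence of unadjusted Langevin in high dimensions: delocalization of bias. Preprint, 2024.

[16] F. Chen, S. Chewi, J. Lu, M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

[17] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[18] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.

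[19] A. Durmus, E. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. Bernoulli, 2019.

[20] A. Dalalyan, A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. Stochastic Process. Appl., 2019.

[21] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. 1, 2001.

## A Proofs

We write $t=\sigma^2$ and $\nu(f)=\int f\,\mathrm d\nu$. The letters $c$ and $C$ denote positive constants that depend only on $w$ and may change from line to line.

### A.1 The model and its scores

We begin with a standard comparison estimate.

**Lemma 1.** Let $\mu\propto e^{-U}$ and $\nu\propto e^{-U+\psi}$ be probability measures with finite second moments. Suppose that $\nabla U$ and $\nabla\psi$ are Lipschitz and that $U$ is $m$-strongly convex. Then $W_q(\nu,\mu)\le m^{-1}\|\nabla\psi\|_{L^q(\nu)}$ for $q=1,2$.

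*Proof.* Run the Langevin diffusions $\xi$ for $\nu$ and $\xi'$ for $\mu$ with the same Brownian motion and the same initial point, drawn from $\nu$. Strong convexity gives
$$|\xi_T-\xi'_T|\le\int_0^Te^{-m(T-u)}|\nabla\psi(\xi_u)|\,\mathrm du.$$
Take $L^q$ norms, use that $\xi$ is stationary, and let $T\to\infty$. ∎

**Lemma 2.** The function $S$ is 1-Lipschitz, and for $j=1,2,3$,
$$|\nabla_{x^j}\varphi|\le S/8\le\partial_{x^0}\varphi,\qquad|\nabla\varphi|\le S/4,\qquad\|\nabla^2\varphi\|\le1/2.$$
Moreover, $\pi^w(S)\le2$, and $\pi^w(S\ge2+u)\le e^{-u^2/2}$ for all $u\ge0$.

*Proof.* Put $y_0=x^0$ and $y_j=\varrho_j-\sqrt{n(1+V_j)}$. The map $x\mapsto y$ is 1-Lipschitz, hence so is $S=\sqrt{1+|y|^2}$. We have $8\varphi=F(y)$ with $F=y_0S$, and
$$\nabla F=Se_0+\frac{y_0y}S,\qquad\nabla^2F=\frac{e_0y^\top+ye_0^\top}S+\frac{y_0}S\Big(I-\frac{yy^\top}{S^2}\Big).$$
This gives the gradient bounds, as well as $\|\nabla^2F\|\le3$ and $|\partial_jF|\le|y_j|$ for $j\ge1$. The remaining term in the chain rule is $\sum_{j\ge1}\partial_jF\,\nabla^2\varrho_j$. It is block diagonal, with blocks of norm at most $|y_j|/\varrho_j\le1$. Hence $\|\nabla^2\varphi\|\le4/8$.

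Let $\mu=\mathcal N(0,(w\Lambda-(w-1)I)^{-1})$, so that $\pi^w\propto\mu e^{w\varphi}$. Under $\mu$, block $j$ has covariance $V_jI$ and $x^0$ has variance $V_1$. Since $|y_j|\le\big||x^j|^2-nV_j\big|/(2\sqrt n)$ and $V_j\le1/2$,
$$\mu(S^2)\le1+V_1+\sum_jV_j^2/2<2.$$
Lemma 1 with $m=1+w$ gives $\pi^w(S)\le\mu(S)+\pi^w(S)/4$, so $\pi^w(S)\le4\sqrt2/3<2$. The tail bound is Gaussian concentration for the 1-strongly log-concave measure $\pi^w$. ∎

Define
$$\ell_j(t,u)=\frac t{1+t\lambda_j}+\frac{u^2}{(1+t\lambda_j)^2}.$$
When $\varphi=0$, this is the posterior mean of $|x^j|^2/n$, given a noisy state whose block $j$ has norm $u\sqrt n$.

**Lemma 3.** For all $x$ and $t=\sigma^2\ge0$, we have $s_\sigma(x)=(I+t\Lambda)^{-1}(f-\Lambda x)$, where $f=f(x,t)$ satisfies, for $j=1,2,3$,
$$|f^j|\le f^0,\qquad\Big|\sqrt{1+\ell_j(t,|x^j|/\sqrt n)}-\sqrt{1+V_j}\Big|\le\frac{24f^0}{\sqrt n}.$$

*Proof.* For $t=0$, take $f=\nabla\varphi(x)$ and use Lemma 2. For $t>0$, let
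$$\mu=\mathcal N\big((I+t\Lambda)^{-1}x,\ t(I+t\Lambda)^{-1}\big).$$
The conditional posterior at $x$ is $\nu\propto\mu e^\varphi$. Its mean is $x+ts_\sigma(x)$, and $s_\sigma(x)=\nu(\nabla\log\pi_0)$. With $f=\nu(\nabla\varphi)$, this reads $s_\sigma(x)=f-\Lambda(x+ts_\sigma(x))$, which is the claimed formula. Lemma 2 gives $|f^j|\le\nu(S)/8\le f^0$.

Lemma 1 with $m=2$ gives $\mu(S)\le\frac98\nu(S)$. The Gaussian Poincaré inequality gives $0\le\mu(\varrho_j^2)^{1/2}-\mu(\varrho_j)\le1$. Since $S\ge1$,
$$\big|\mu(\varrho_j^2)^{1/2}-\sqrt{n(1+V_j)}\big|\le\mu(S)+1\le3\nu(S)\le24f^0.$$
Finally, $\mu(\varrho_j^2)=n\big(1+\ell_j(t,|x^j|/\sqrt n)\big)$. ∎

### A.2 Proof of Proposition 1

**Reduction to steps.** Since $\pi_0$ is log-concave with $-\nabla^2\log\pi_0\preceq\frac92I$, every $s_\sigma$ is $\frac92$-Lipschitz. These fields are also jointly continuous in $(\sigma,x)$, and $\sup_\sigma|s_\sigma(0)|<\infty$.

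Given a flow, approximate $\kappa$ and the $\alpha_k$ in $L^1$, and the $\sigma_k$ in measure, by piecewise constant functions, keeping $\alpha_k,\sigma_k\ge0$. By Grönwall's inequality the solutions converge. On each piece, the flow is a limit of compositions of short Euler steps that treat one index $k$ at a time. Short enough steps satisfy Definition 1.

The multipliers $\rho_j$ converge too, and therefore so do $X$ and $\Delta$. Our bound will not depend on the number of steps, so we may assume that all moves are steps.

**Notation.** Number the noisings and steps in order as $i=1,\dots,M$. Let $X_i$, $Y_i$ and $v_{i,j}$ be the values after event $i$, all zero for $i=0$. Let $b_i$ be the variance added at event $i$, which is zero for a step. For a step, let $\alpha_i$, $t_i$ and $\rho_{i,j}$ be its parameters, and put $f_i=f(X_{i-1},t_i)$. For a noising, put $\alpha_i=t_i=0$ and $\rho_{i,j}=1$.

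By Definition 1, $\rho_{i,0}=\rho_{i,1}\ge\rho_{i,2}\ge\rho_{i,3}>0$. Hence $v_{i,1}\ge v_{i,2}\ge v_{i,3}$. Define
$$G_{i,j}=\prod_{l>i}\rho_{l,j},\qquad\zeta_i=\frac{G_{i,3}}{G_{i,1}},\qquad\eta_i=\zeta_i-\zeta_{i-1},\qquad m_i=\frac{\alpha_iG_{i,3}}{1+4t_i}.$$
Direct computation gives
$$G_{i,j}^2v_{i,j}=\sum_{l\le i}b_lG_{l,j}^2,\tag{A.1}$$
$$G_{i,3}\rho_{i,j}=G_{i-1,3}+\frac{(3-j)m_i}{1+t_i\lambda_j}\quad(j=1,2,3),\qquad\eta_i=\frac{2m_i}{G_{i-1,1}(1+2t_i)}.\tag{A.2}$$
In particular, $\zeta_i$ is positive and nondecreasing, with $\zeta_M=1$.

Put $\varepsilon=(S(X_M)+\Delta)/\sqrt n$. We must show that $\varepsilon\ge c_1/(R+1)$. We may assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/16$ depends only on $w$ and is fixed last.

**Step 1: the coordinate $x^0$ records every miss.** Let
$$J=\sum_i\frac{G_{i,1}\alpha_if_i^0}{1+2t_i}.$$
By Lemma 3,
$$X_i^j-Y_i^j=\rho_{i,j}(X_{i-1}^j-Y_{i-1}^j)+\frac{\alpha_if_i^j}{1+t_i\lambda_j}.$$
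Since $|f_i^j|\le f_i^0$ and $0<\rho_{i,j}\le\rho_{i,1}$, it follows that
$$X_M^0-Y_M^0=J,\qquad G_{i,1}|X_i^j-Y_i^j|\le J.$$
The first identity gives $J\le S(X_M)+\Delta\sqrt{v_{M,1}}$. Therefore
$$(\sqrt n-\Delta)\sqrt{v_{M,1}}\le|Y_M^1|\le|X_M^1|+J\le\sqrt{2n}+2S(X_M)+\Delta\sqrt{v_{M,1}}.$$
Thus $\sqrt{v_{M,1}}\le(\sqrt2+2\varepsilon)/(1-2\varepsilon)\le2$, and $J\le2\varepsilon\sqrt n$. Using (A.1), we obtain for all $i$ and $j=1,2,3$
$$G_{i,1}\sqrt{v_{i,j}}\le2,\qquad\Big|\frac{|X_i^j|}{\sqrt n}-\sqrt{v_{i,j}}\Big|\le\frac{4\varepsilon}{G_{i,1}}.\tag{A.3}$$
Taking $i=M$ and using $S(X_M)\le\varepsilon\sqrt n$ gives
$$|v_{M,j}-V_j|\le C\varepsilon.\tag{A.4}$$

For a step $i$, define its miss $\delta_i$ by
$$\tilde v_{i,j}=\ell_j(t_i,\sqrt{v_{i-1,j}}),\qquad\delta_i=\max_{1\le j\le3}\big|\sqrt{1+\tilde v_{i,j}}-\sqrt{1+V_j}\big|.$$
We will repeatedly use
$$\frac{\sqrt{v_{i-1,j}}}{1+t_i\lambda_j}\le\sqrt{\tilde v_{i,j}}\le\sqrt2+\delta_i.\tag{A.5}$$
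The map $u\mapsto\sqrt{1+\ell_j(t,u)}$ is $(1+2t)^{-1}$-Lipschitz. Lemma 3 and (A.3) therefore give
$$\delta_i\le\frac{24f_i^0}{\sqrt n}+\frac{4\varepsilon}{G_{i-1,1}(1+2t_i)}.$$
Multiply by $m_i$ and sum over the steps. For the first term, use $m_i\le\alpha_iG_{i,1}/(1+2t_i)$. For the second, use (A.2). This yields
$$\sum_im_i\delta_i\le\frac{24J}{\sqrt n}+2\varepsilon\sum_i\eta_i\le50\varepsilon.\tag{A.6}$$

**Step 2: a potential that noising does not change.** Let
$$\Psi_i=G_{i,3}^2\Big(\frac{v_{i,1}}{V_1}-\frac{2v_{i,2}}{V_2}+\frac{v_{i,3}}{V_3}\Big).$$
Since $1/V_j$ is affine in $j$, noisings leave $\Psi$ unchanged. Also $\Psi_0=0$, and $|\Psi_M|\le C\varepsilon$ by (A.4).

Fix a step $i$ and drop the index from $t$, $m$, $\delta$ and $\tilde v_j$. Write
$$G=G_{i-1,3},\qquad a_j=\frac{v_{i-1,j}}{V_j(1+t\lambda_j)^2}\ge0.$$
Squaring the first identity of (A.2) gives
$$\Psi_i-\Psi_{i-1}=4Gm\big[(1+2t)a_1-(1+3t)a_2\big]+2m^2(2a_1-a_2).\tag{A.7}$$
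By the definition of $\tilde v_j$,
$$a_j=z_j(t)+\frac{\tilde v_j-V_j}{V_j},\qquad z_j(t)=\frac{1-j(w-1)t}{1+t\lambda_j}.$$
So $|a_j-z_j(t)|\le C\delta$ when $\delta\le1$. The key identity is
$$(1+2t)z_1(t)-(1+3t)z_2(t)=(w-1)t.\tag{A.8}$$

Call the step *good* if $\delta\le\delta_0$, where $\delta_0\in(0,1]$ depends only on $w$ and is chosen as follows. The function $z_3$ is decreasing and is negative at $\bar t=1/(2(w-1))$. Since $a_3\ge0$, a small enough $\delta_0$ forces $t\le\bar t$ for every good step. Then $0\le z_2(t)\le z_1(t)$ and $z_1(t)\ge1/(2+4\bar t)$. After decreasing $\delta_0$, every good step also has $a_1\ge c$ and $2a_1-a_2\ge c$.

For a good step, $a_1\ge c$ gives $v_{i-1,1}\ge c$, so $G\le G_{i-1,1}\le C$ by (A.3). Now (A.7) and (A.8) give
$$\Psi_i-\Psi_{i-1}\ge4(w-1)Gmt+cm^2-Cm\delta.$$

For any other step, discard the terms in $a_1$ from (A.7). Use $G+m/(1+3t)=G_{i,3}\rho_{i,2}\le G_{i-1,1}$, and then (A.3), (A.5) and $\delta>\delta_0$:
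$$\Psi_i-\Psi_{i-1}\ge-\frac{4m\,G_{i-1,1}\,v_{i-1,2}}{V_2(1+3t)}\ge-\frac{8m(\sqrt2+\delta)}{V_2}\ge-Cm\delta.$$
Summing over all events and applying (A.6), we get
$$\sum_{i\text{ good}}\big(G_{i-1,3}m_it_i+m_i^2\big)\le C\varepsilon.\tag{A.9}$$

**Step 3: short low-noise steps near the shell carry constant weight.** Let $\mathcal I$ be the set of steps with $\zeta_i\ge\sqrt3/2$. By (A.1),
$$v_{M,3}=\sum_lb_lG_{l,1}^2\zeta_l^2\ge\zeta_0^2v_{M,1}.$$
Since $V_3<V_1/2$, (A.4) gives $\zeta_0^2<3/4$ when $\varepsilon_0$ is small. As $\zeta_M=1$,
$$\sum_{i\in\mathcal I}\eta_i\ge1-\sqrt3/2>1/8.\tag{A.10}$$

For $i\in\mathcal I$, keep only the terms $l>i$ in the sum for $v_{M,3}$. This gives $v_{M,3}\ge\frac34(v_{M,1}-G_{i-1,1}^2v_{i-1,1})$, and so
$$G_{i-1,1}^2v_{i-1,1}\ge V_1/3-C\varepsilon\ge V_1/4.$$
By (A.5) and (A.2),
$$G_{i-1,1}(1+2t_i)\ge\frac c{1+\delta_i},\qquad m_i\ge\frac{c\,\eta_i}{1+\delta_i}.\tag{A.11}$$

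Suppose that $i\in\mathcal I$ is good. Then $t_i\le\bar t$, so (A.11) gives $m_i\ge c\eta_i$ and $G_{i-1,3}=\zeta_{i-1}G_{i-1,1}\ge c\zeta_{i-1}$. Moreover, $\frac{\sqrt3}2t_i\le\zeta_{i-1}t_i+\bar t\eta_i$. Hence
$$\eta_i(t_i+\eta_i)\le C\big(G_{i-1,3}m_it_i+m_i^2\big).$$
Combining these bounds with (A.6) and (A.9) yields
$$\sum_{i\in\mathcal I}\eta_i\min(\delta_i,1)\le C\varepsilon,\qquad\sum_{i\in\mathcal I\text{ good}}\eta_i(t_i+\eta_i)\le C\varepsilon.$$

Choose $B$ large, depending only on $w$, and require $B\varepsilon_0\le\delta_0$. By Markov's inequality and (A.10), the set
$$\mathcal I'=\{i\in\mathcal I:\ \delta_i\le B\varepsilon,\ t_i+\eta_i\le B\varepsilon\}$$
satisfies
$$\sum_{i\in\mathcal I'}\eta_i\ge1/16.\tag{A.12}$$

**Step 4: each round contributes $O(\varepsilon)$.** For $i\in\mathcal I'$,
$$v_{i-1,j}=(1+t_i\lambda_j)^2\tilde v_{i,j}-t_i(1+t_i\lambda_j)=V_j+O(\varepsilon).$$
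By (A.1), the number $A=\zeta_{i-1}\sqrt{v_{i-1,3}/v_{i-1,1}}\le1$ is the same for all steps $i$ of a given round. The steps of $\mathcal I'$ in that round therefore satisfy
$$\big|\zeta_{i-1}-A\sqrt{V_1/V_3}\big|\le C\varepsilon.$$
Their intervals $[\zeta_{i-1},\zeta_i]$ have disjoint interiors, and each has length $\eta_i\le B\varepsilon$. Their total length is thus at most $C\varepsilon$. There are $R+1$ rounds, so (A.12) gives $1/16\le C(R+1)\varepsilon$. ∎

### A.3 From trajectories to distributions

**Lemma 4.** For every guided sampler and $0<u\le\sqrt n$, we have $\mathbb P(\Delta>u)\le8(R+1)e^{-u^2/16}$.

*Proof.* For each $j$,
$$U_r^j=\sqrt{1-\beta}\,U_{r-1}^j+\sqrt\beta\,Z_r^j,$$
where $\beta\in[0,1]$ is the ratio of $\tau_r$ to the value of $v_j$ just after the noising. This ratio is determined before $Z_r$ is drawn, and it equals $1$ for $r=0$. Write $\mathbb E_{r-1}$ for expectation given the seed and $Z_0,\dots,Z_{r-1}$.

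Let $j\ge1$, $|\gamma|\le1/4$ and $Q_r=\gamma(|U_r^j|^2-n)$. Put $k=(1-\beta)/(1-2\gamma\beta)\in[0,1]$. A Gaussian integral and the bound $-\log(1-y)\le y/(1-y)$ give
$$\log\mathbb E_{r-1}e^{Q_r}=kQ_{r-1}-\gamma n(1-k)-\tfrac n2\log(1-2\gamma\beta)\le kQ_{r-1}+(1-k)\frac{2\gamma^2n}{1-2\gamma}.$$
Hence $\mathbb E_{r-1}e^{Q_r}\le e^{Q_{r-1}}+e^{4\gamma^2n}$, and $\mathbb Ee^{Q_0}\le e^{4\gamma^2n}$. So $e^{Q_r}+(R-r)e^{4\gamma^2n}$ is a nonnegative supermartingale. Its maximal inequality gives
$$\mathbb P\big(\max_rQ_r\ge y\big)\le(R+1)e^{4\gamma^2n-y}.$$
If $\big||U_r^j|-\sqrt n\big|>u$, then $\big||U_r^j|^2-n\big|>u\sqrt n$. Taking $\gamma=\pm u/(8\sqrt n)$ and $y=u^2/8$ bounds the contribution of each block by $2(R+1)e^{-u^2/16}$.

For $j=0$, take $Q_r=\gamma U_r^0$ and $k=\sqrt{1-\beta}$. Then $\log\mathbb E_{r-1}e^{Q_r}\le kQ_{r-1}+(1-k)\gamma^2$. The same argument with $\gamma=\pm u/2$ gives a contribution of at most $2(R+1)e^{-u^2/4}$. ∎

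*Proof of Theorem 1.* Let $h=c_1\sqrt n/(R+1)$, and note that $n\ge d/6$. By Proposition 1 and Lemma 4,
$$\mathbb P\big(S(X)\ge h/2\big)\ge1-8(R+1)e^{-h^2/64}.$$
If $h\ge8$, Lemma 2 gives $\pi^w(S\ge h/2)\le e^{-h^2/32}$. The total variation distance is then at least $1-9(R+1)e^{-h^2/64}$. For $h<8$ this bound is trivial.

Now suppose that $R+1\le c\sqrt{d/\log d}$, so that $h^2\ge c_1^2\log d/(6c^2)$. For small enough $c$, this gives $h\ge16$ and $8(R+1)e^{-h^2/64}\le1/2$. Since $S$ is 1-Lipschitz,
$$W_1(\mathrm{Law}(X),\pi^w)\ge\mathbb ES(X)-\pi^w(S)\ge h/4-2\ge h/8.\qquad∎$$

*Proof of Corollary 1.* Each $U_r^j$ is a linear combination of the $j$-th blocks of the noise vectors used, with coefficients whose squares sum to one. We use the following bound from [21]. If $A$ is an $n\times k$ standard Gaussian matrix, then with probability at least $1-2e^{-u^2/2}$, all unit vectors $a$ satisfy $\big||Aa|-\sqrt n\big|\le\sqrt k+u$. Also, a standard Gaussian vector in $\mathbb R^k$ has norm at most $\sqrt k+u$ with probability at least $1-e^{-u^2/2}$.

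There are at most $N^{R+1}$ nonempty sets of at most $R+1$ noise vectors. A union bound gives
$$\mathbb P\big(\Delta>\sqrt{R+1}+u\big)\le7N^{R+1}e^{-u^2/2}.$$
Take $u=h/4$, with $h$ as above. For small $c$, the hypothesis implies $h\ge8$, $\sqrt{R+1}\le h/4$ and $(R+1)\log N\le h^2/64$. Proposition 1 then gives $\mathbb P(S(X)\ge h/2)\ge1-7e^{-h^2/64}$, while $\pi^w(S\ge h/2)\le e^{-h^2/32}$. ∎

### A.4 Proof of Proposition 2

**The Rényi term.** Fix $x$ and $t>0$. For $\theta\in\{0,1,w\}$, let
$$\nu_\theta(\mathrm dz)\propto g(z)^\theta p_0(z)e^{-|z-x|^2/(2t)}\,\mathrm dz.$$
A smoothed score is the posterior mean of the unsmoothed score. So (2.1) gives
$$(w-1)\nabla\mathcal R_\sigma(x)=w(\nu_w-\nu_1)(\nabla\log\pi_0)-(w-1)(\nu_w-\nu_0)(\nabla\log p_0).$$
Lemma 1 with $m=1/t$ gives $W_1(\nu_w,\nu_\theta)\le t(w-\theta)\nu_w(|\nabla\log g|)$ for $\theta=0,1$. The two unsmoothed scores are $L$-Lipschitz and 1-Lipschitz respectively. By Jensen's inequality,
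$$\|(w-1)\nabla\mathcal R_\sigma\|_{L^2(\pi^w_\sigma)}\le Kt.\tag{A.13}$$

**One round.** The negative Hessian of a smoothed log-density equals $I/t-\Sigma/t^2$, where $\Sigma$ is the posterior covariance. Under (A1), the Brascamp–Lieb inequality gives $\Sigma\preceq\frac t{1+t}I$ for $\pi_0$. The Cramér–Rao inequality gives $\Sigma\succeq\frac t{1+t}I$ for $p_0$. Hence
$$w\nabla^2\log\pi_\sigma+(1-w)\nabla^2\log p_\sigma\preceq-\frac I{1+t}.\tag{A.14}$$

Let $E_r=W_2(\mathrm{Law}(X^{(r)}),\pi^w)$. Couple $X^{(r-1)}$ optimally with a sample of $\pi^w$, and add the same noise to both. Denoise the first with the CFG ODE and the second with the exact ODE of $\pi^w$. The second path has law $\pi^w_\sigma$ at level $\sigma$. In the variable $t$, each ODE has drift $-\frac12$ times its score. By (A.13), (A.14) and Grönwall's inequality,
$$E_r\le(1+\tau_r)^{-1/2}E_{r-1}+K\tau_r^2/4.$$
Lemma 1 gives $W_2(\pi_0,\pi^w)\le(w-1)\Gamma$, so $E_0\le2(w-1)\Gamma\le K$.

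**Iteration.** For $\tau_r=4(r+1)/r^2$, we have $(1+\tau_r)^{-1/2}=r/(r+2)$ and $(r+1)(r+2)\tau_r^2/4\le96$. Therefore
$$(r+1)(r+2)E_r\le r(r+1)E_{r-1}+96K.$$
Summing gives $(R+1)(R+2)E_R\le2K+96KR$, which proves the first claim. For constant $\tau\le1$, use $(1+\tau)^{-1/2}\le1-\tau/4$ and sum the geometric series. ∎

**Application to the model (3.1).** Lemma 2 gives (A1) with $L=9/2$, and also $|\nabla\log g|\le3|x|+S/4$. Apart from the leftover coordinates, which are centered with variance at most one, $|x|^2\le2S^2+12n$. The Poincaré inequality and Lemma 2 give $\pi^w(S^2)\le5$. Hence $\Gamma=O(\sqrt d)$.

Finally, (A.14) also holds for $w=1$. The unguided ODE started from $\mathcal N(0,\sigma_{\max}^2I)$ therefore ends within $W_2$-distance $(1+\sigma_{\max}^2)^{-1/2}\pi_0(|x|^2)^{1/2}$ of $\pi_0$. For large $\sigma_{\max}$ this is at most $(w-1)\Gamma$. With this initialization, CFGiG is a guided sampler with $R$ re-noisings.
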